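# Paramonotonicity and the Forward-Backward Algorithm for Common Solutions of Equilibrium, Inclusion and Fixed Point Problems in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an algorithm of Patel and Shukla for a common solution of finitely many equilibrium problems, an inclusion $0\in G+H$, and finitely many fixed point problems. The problem is posed on a compact geodesically convex subset of a finite dimensional Hadamard manifold, and a solution and the resolvents are assumed to exist. We replace the contraction hypothesis on $\exp(-\nu G)$ by paramonotonicity of the continuous field $G$. If the steps tend to zero and are not square summable, the distance from the iterates to the solution set tends to zero. For suitable such steps the iterates converge. Conversely, every continuous monotone field that is not paramonotone in the interior of the set occurs in a solvable problem on which the algorithm stalls at a non-solution for all small steps. With a line search and one correction step, the iterates converge for every continuous monotone $G$.

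*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Hadamard manifolds, Equilibrium problems, Inclusion problems, Paramonotone vector fields.

## 1. Introduction

The proximal point method, as analysed by Rockafellar [17] in 1976, solves the inclusion problem

$$\eta^\dagger\in H^{-1}(0) \tag{1.1}$$

for a maximal monotone operator $H$ on a Hilbert space. Li et al. [13] carried the method to Hadamard manifolds, and Ansari et al. [2] treated sums $G+H$ there, with $G$ single-valued, continuous and monotone. In 2019, Al-Homidan et al. [1] sought a zero of $G+H$ that is also fixed by a nonexpansive mapping.

For a bifunction $F:\mathcal E\times\mathcal E\to\mathbb R$, the equilibrium problem [7] asks for $\eta\in\mathcal E$ with $F(\eta,\varsigma)\ge0$ for all $\varsigma\in\mathcal E$. Its solution set is written $EP(F)$. Colao et al. [11] studied this problem and its resolvent on Hadamard manifolds, and Zhu et al. [21] added finitely many equilibrium problems to the problem of [1]. Patel and Shukla [16] then gave an algorithm, (3.1) below, for finding

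$$\eta^\dagger\in\Theta:=\bigcap_{i=1}^m EP(F_i)\ \cap\ (G+H)^{-1}(0)\ \cap\ \bigcap_{i=1}^m \operatorname{Fix}(S_i), \tag{1.2}$$

where the $S_i$ are nonexpansive. Their theorem assumes that, for $\nu>0$ and some $0\le\rho\le1$,

$$d\big(\exp_\eta(-\nu G(\eta)),\exp_\varsigma(-\nu G(\varsigma))\big)\le(1-\rho)\,d(\eta,\varsigma). \tag{1.3}$$

This forces $G$ to be Lipschitz. Moreover, the proof in [16] uses $\rho>0$, and then $G+H$ has at most one zero.

Other work weakens (1.3) for the inclusion problem alone. Chaipunya et al. [10] consider inverse strongly monotone fields, and Khammahawong et al. [12] study methods of Tseng type for Lipschitz monotone fields. When $G$ is a gradient and $H$ a subdifferential, Bergmann et al. [6] prove rates for Lipschitz gradients, while Bento and Santiago [5] dispense with the Lipschitz condition. These last two analyses rely on the decrease of an objective function, which (1.2) does not have.

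In this paper, we determine which hypothesis on $G$ the algorithm of [16] needs when its steps are small. The answer is *paramonotonicity*, a property of all strictly monotone fields, all inverse strongly monotone fields and all gradients of $C^1$ convex functions. As in [16], $\mathcal E$ is compact and convex, $G$ is continuous and monotone, and $\Theta\ne\emptyset$; we also assume that the resolvents exist. We prove the following.

- If $G$ is paramonotone, $\nu_n\to0$ and $\sum\nu_n^2=\infty$, the unchanged algorithm satisfies $d(\eta_n,\Theta)\to0$. For suitable steps, depending only on $\mathcal E$ and $G$, the iterates converge (Theorem 3.1). That theorem also contains the result of [16].
- If $G$ is not paramonotone in the interior of $\mathcal E$, there is a problem (1.2) on which the algorithm stalls for all sufficiently small steps (Theorem 3.3).
- A corrected algorithm converges with (1.3) deleted and no hypothesis put in its place (Theorem 3.5).

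Several ingredients come from linear spaces. Paramonotonicity is taken from Censor et al. [9], and Bello Cruz and Iusem [4] used it with vanishing steps for variational inequalities. Here, however, $H$ need not be paramonotone. The condition $\sum\nu_n^2=\infty$ is that of Brézis and Lions [8] for the proximal point method. Theorem 3.5 adapts the correction and line search of Tseng [20] and the relative error test of Solodov and Svaiter [19]. The main new tools are Lemmas 2.6 and 2.7.

## 2. Preliminaries

Throughout, $\Sigma$ is a finite dimensional Hadamard manifold, and $\mathcal E\subset\Sigma$ is nonempty, closed, bounded and geodesically convex, hence compact. We write $\log_x=\exp_x^{-1}$, and $P_{y,x}:T_x\Sigma\to T_y\Sigma$ for parallel transport along the geodesic segment $[x,y]$. The letter $C$ denotes positive constants that may change from line to line. The next lemma collects standard consequences of the comparison theorems and the variation formulas; see [3, 18].

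**Lemma 2.1.** *For $x,y,z\in\Sigma$ and $0\le t\le1$ we have $\|\log_xy-\log_xz\|\le d(y,z)$, that is,*

$$d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle, \tag{2.1}$$

*and*

$$d^2(\exp_x(t\log_xy),z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y). \tag{2.2}$$

*The gradient of $\frac12d^2(\cdot,y)$ at $x$ is $-\log_xy$. Its Hessian $M_y(x)$ fixes $\log_xy$. If the sectional curvatures along $[x,y]$ are at least $-k$, then*

$$I\le M_y(x)\le(1+k\,d^2(x,y))I. \tag{2.3}$$

*For geodesics $\gamma_1,\gamma_2$, the smooth function $\psi(t)=\frac12d^2(\gamma_1(t),\gamma_2(t))$ satisfies*

$$\psi'=-\langle\dot\gamma_1,\log_{\gamma_1}\gamma_2\rangle-\langle\dot\gamma_2,\log_{\gamma_2}\gamma_1\rangle,\qquad \psi''\ge\|\dot\gamma_1-P_{\gamma_1,\gamma_2}\dot\gamma_2\|^2. \tag{2.4}$$

**Lemma 2.2.** *For every compact $K\subset\Sigma$ there is $C$ such that, for $x,u,y\in K$ with $s=d(x,u)$ and $l=d(x,y)$,*

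$$\|\log_uy-\log_ux-P_{u,x}\log_xy\|\le Csl(s+l), \tag{2.5}$$

$$\|P_{y,u}P_{u,x}-P_{y,x}\|\le Csl. \tag{2.6}$$

*Moreover, the differential $L_{u,x}:T_x\Sigma\to T_u\Sigma$ of $\log_u$ at $x$ satisfies*

$$\|L_{u,x}\|\le1,\qquad\|L_{u,x}-P_{u,x}\|\le Cs^2. \tag{2.7}$$

*Proof.* We may assume that $K$ is a ball, with curvature at least $-k$. Let $\gamma:[0,1]\to K$ be the geodesic from $x$ to $u$, and put

$$Y(t)=\log_{\gamma(t)}y,\qquad X(t)=Y(t)-\log_{\gamma(t)}x=Y(t)+t\dot\gamma(t).$$

Then $\|X\|\le l$, $\|Y\|\le s+l$ and $\nabla_tX=-(M_y-I)\dot\gamma$. Since $M_y-I$ annihilates $Y$, (2.3) gives

$$\|\nabla_tX\|\le k\|Y\|\,\|\dot\gamma\wedge Y\|=k\|Y\|\,\|\dot\gamma\wedge X\|\le k(s+l)sl.$$

Integration yields (2.5).

With $u=\exp_xv$ and $y=\exp_xw$, the operator $P_{x,y}P_{y,u}P_{u,x}-I$ is smooth in $(x,v,w)$ and vanishes when $v=0$ or $w=0$. This gives (2.6). Finally, (2.7) follows from Lemma 2.1 and from (2.5) as $l\to0$. □

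A set-valued vector field $H$ is *monotone* if $\langle h,\log_xy\rangle+\langle h',\log_yx\rangle\le0$ whenever $h\in H(x)$ and $h'\in H(y)$. A bifunction $F$ on $\mathcal E$ is *monotone* if $F(x,y)+F(y,x)\le0$. Their resolvents are

$$J^H_\nu(y)=\{u:\log_uy\in\nu H(u)\},$$

$$T^F_r(y)=\{u\in\mathcal E: rF(u,\xi)\ge\langle\log_uy,\log_u\xi\rangle\text{ for all }\xi\in\mathcal E\}.$$

**Lemma 2.3** (cf. [11, 14]).

1. *If $H$ is monotone and its resolvents have nonempty values on $\Sigma$, then they are single-valued and nonexpansive, and $H$ is maximal monotone with closed graph.*
2. *If $F$ is monotone and $T=T^F_r$ has nonempty values on $\mathcal E$, then $T$ is single-valued and nonexpansive on $\mathcal E$, $\operatorname{Fix}(T)=EP(F)$, and*
$$d^2(Ty,p)\le d^2(y,p)-d^2(y,Ty)\qquad(y\in\mathcal E,\ p\in EP(F)).$$

*Proof.* Let $u_i$ be a value of the resolvent at $y_i$, and let $\gamma_i:[0,1]\to\Sigma$ be the geodesic from $u_i$ to $y_i$, for $i=1,2$. In both cases monotonicity gives $\psi'(0)\ge0$ in (2.4). Hence $d(u_1,u_2)\le d(y_1,y_2)$.

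The graph of $H$ is $\{(x,h):J_1^H(\exp_xh)=x\}$, so it is closed. If $(x,h)$ is monotonically related to this graph, the same argument with $y_1=y_2=\exp_xh$ gives $x=J^H_1(\exp_xh)$. Thus $H$ is maximal.

The identity $\operatorname{Fix}(T)=EP(F)$ is immediate from the definition. For $u_2=y_2=p$, the inequality $\psi'(0)\ge0$ reads $\langle\log_{Ty}y,\log_{Ty}p\rangle\le0$, and (2.1) finishes the proof. □

For a convex function $\phi:\Sigma\to\mathbb R$ and $x\in\mathcal E$, put

$$\partial_{\mathcal E}\phi(x)=\{h:\phi(\xi)\ge\phi(x)+\langle h,\log_x\xi\rangle\text{ for all }\xi\in\mathcal E\}.$$

This field is monotone, and its resolvent sends $y$ to the minimizer of $\phi+d^2(\cdot,y)/(2\nu)$ over $\mathcal E$. The same holds with $\Sigma$ in place of $\mathcal E$. For $\phi=0$ we obtain the normal cone $N_{\mathcal E}$ and the metric projection $\Pi_{\mathcal E}$.

For a single-valued field $G$, put

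$$\Gamma(x,y)=-\langle G(x),\log_xy\rangle-\langle G(y),\log_yx\rangle,\qquad\Delta(x,y)=\|G(x)-P_{x,y}G(y)\|.$$

Thus $G$ is monotone exactly when $\Gamma\ge0$, that is, when $\langle G,\dot\gamma\rangle$ is nondecreasing along every geodesic $\gamma$. In that case $\Gamma(x',y')\le\Gamma(x,y)$ for $x',y'\in[x,y]$.

**Definition 2.4.** A monotone field $G$ is *paramonotone* if $\Gamma(x,y)=0$ implies $\Delta(x,y)=0$. It is *of power type* if $\Gamma\ge\beta\Delta^q$ for some $\beta>0$ and $q>1$.

The case $q=2$ is inverse strong monotonicity. For $G$ continuous and monotone on $\mathcal E$, define $\omega(0)=0$ and

$$\omega(s)=\max_{x,y\in\mathcal E}\Big\{\Delta(x,y)-\frac{\Gamma(x,y)}s\Big\}\quad(s>0),\qquad\varepsilon(\nu)=\nu^2+\omega(\sqrt\nu).$$

The function $\omega$ is nonnegative, nondecreasing and bounded, and a maximizing pair satisfies $\Gamma\le s\Delta$. If $G$ is paramonotone, compactness therefore gives $\omega(s)\to0$ as $s\to0$. If $G$ is of power type, then $\omega(s)\le(s/\beta)^{1/(q-1)}$.

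**Proposition 2.5.**

1. *If $x\mapsto\exp_x(-\nu G(x))$ is nonexpansive on $\mathcal E$ for some $\nu>0$, then $G$ is paramonotone on $\mathcal E$.*
2. *If $f:\Sigma\to\mathbb R$ is convex and $C^1$, then $G=\operatorname{grad}f$ is paramonotone. If $G$ is also locally Hölder continuous, it is of power type on $\mathcal E$.*

*Proof.* (1) Apply (2.4) to the geodesics $\exp_x(-tG(x))$ and $\exp_y(-tG(y))$. Then $\psi'(0)=-\Gamma(x,y)$ and $\psi(\nu)\le\psi(0)$, so $\Gamma(x,y)\ge0$. If equality holds, $\psi$ is constant on $[0,\nu]$, and $\Delta^2(x,y)\le\psi''(0)=0$.

(2) Let $x,y\in\mathcal E$. The function $f_y(\xi)=f(\xi)-f(y)-\langle G(y),\log_y\xi\rangle$ is nonnegative, and $f_y(x)\le\Gamma(x,y)$. Its gradient at $x$ is $G(x)-L_{y,x}^*G(y)$. By (2.7),

$$\Delta(x,y)\le\|\operatorname{grad}f_y(x)\|+Cd^2(x,y).$$

If $\Gamma(x,y)=0$, then $x$ minimizes $f_y$, so the first term vanishes. Applying this to $N$ equal pieces of $[x,y]$ gives $\Delta(x,y)\le C/N$ for every $N$. Hence $\Delta(x,y)=0$.

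If $G$ is Hölder continuous with exponent $\alpha$ near $\mathcal E$, a step of length $t$ against the gradient gives

$$0\le\Gamma(x,y)-t\|\operatorname{grad}f_y(x)\|+Ct^{1+\alpha}\qquad(0<t\le1).$$

Hence $\|\operatorname{grad}f_y(x)\|\le C\Gamma(x,y)^\theta$ with $\theta=\alpha/(1+\alpha)$. Subdivision now gives $\Delta\le C(N\Gamma^\theta+1/N)$. For $\Gamma>0$, the choice $N=\lceil\Gamma^{-\theta/2}\rceil$ yields $\Delta\le C\Gamma^{\theta/2}$. □

The next lemma bounds the loss of monotonicity when $G(u)$ is replaced by the value of $G$ at a point at distance $s$ from $u$. For paramonotone fields the loss is $o(s)$.

**Lemma 2.6.** *Let $G$ be continuous and monotone on $\mathcal E$. There is $C$ such that, for all $x,u,p\in\mathcal E$ and $s=d(x,u)$,*

$$B:=-\langle P_{u,x}G(x),\log_up\rangle-\langle G(p),\log_pu\rangle\ \ge\ -Cs\big(s+\sqrt{\omega(s)}\big).$$

*Proof.* For $s=0$ this is monotonicity. Let $s>0$, $0<\tau\le1$ and $z=\exp_u(\tau\log_up)$. Monotonicity along $[p,u]$ gives $\langle G(z),\log_zu\rangle\ge\tau\langle G(p),\log_pu\rangle$. Hence

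$$\tau B\ge-\langle P_{u,x}G(x),\log_uz\rangle-\langle G(z),\log_zu\rangle.$$

The sides of the triangle $u,x,z$ at $u$ have lengths $s$ and at most $\tau\operatorname{diam}\mathcal E$. By (2.5),

$$\log_xz=\log_xu+P_{x,u}\log_uz+E_1,\qquad\log_zx=\log_zu+P_{z,u}\log_ux+E_2,$$

where $\|E_i\|\le Cs\tau(s+\tau)$. Insert these expressions in $\Gamma(x,z)$ and use $P_{u,x}\log_xu=-\log_ux$. We obtain

$$\tau B\ge\Gamma(x,z)-\langle P_{u,x}G(x)-P_{u,z}G(z),\log_ux\rangle-Cs\tau(s+\tau).$$

By (2.6), $\|P_{u,x}G(x)-P_{u,z}G(z)\|\le\Delta(x,z)+Cs\tau$. Therefore

$$\tau B\ge\Gamma(x,z)-s\Delta(x,z)-Cs\tau(s+\tau)\ge-s\omega(s)-Cs\tau(s+\tau).$$

Divide by $\tau$ and take $\tau=\min\{1,\sqrt{\omega(s)}\}$, recalling that $\omega$ is bounded. If $\omega(s)=0$, let $\tau\to0$ instead. □

**Lemma 2.7.** *Let $G$ be continuous and monotone on $\mathcal E$, and let $\gamma:[0,\ell]\to\operatorname{int}\mathcal E$ be a unit speed geodesic. If $\langle G,\dot\gamma\rangle$ and $\|G\|$ are constant along $\gamma$, then $G$ is parallel along $\gamma$.*

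*Proof.* Fix $0<t<\ell$ and a small $\tau>0$. Put $x=\gamma(t)$, $y_\pm=\gamma(t\pm\tau)$, $g=G(x)$ and $x_\delta=\exp_x(\delta g)$. For small $|\delta|$ the function

$$\sum_\pm\Gamma(x_\delta,y_\pm)=-\Big\langle G(x_\delta),\sum_\pm\log_{x_\delta}y_\pm\Big\rangle-\sum_\pm\langle G(y_\pm),\log_{y_\pm}x_\delta\rangle$$

is nonnegative, and it vanishes at $\delta=0$. It is differentiable there, because $G$ is continuous and $\sum_\pm\log_xy_\pm=0$. Its derivative must be zero, so

$$\sum_\pm\langle g,M_{y_\pm}(x)g\rangle=\sum_\pm\langle G(y_\pm),L_{y_\pm,x}\,g\rangle.$$

The left side is at least $2\|g\|^2$ by (2.3). On the right, $\|G(y_\pm)\|=\|g\|\ge\|L_{y_\pm,x}\,g\|$. It follows that $G(y_\pm)=L_{y_\pm,x}\,g$, and (2.7) gives $\Delta(x,y_\pm)\le C\tau^2$. Thus the continuous function $t\mapsto P_{\gamma(0),\gamma(t)}G(\gamma(t))$ has derivative zero on $(0,\ell)$. □

## 3. Main Results

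We work under the following assumptions.

- (i) $\mathcal E$ is a nonempty closed bounded geodesically convex subset of $\Sigma$.
- (ii) $H$ is a monotone set-valued vector field with domain in $\mathcal E$, and $J^H_\nu$ is defined on $\Sigma$ for all $\nu>0$.
- (iii) $G:\mathcal E\to T\Sigma$ is a continuous monotone vector field.
- (iv) $S_1,\dots,S_m:\mathcal E\to\mathcal E$ are nonexpansive.
- (v) $F_1,\dots,F_m$ are monotone bifunctions whose resolvents $T_r^{F_i}$ are defined on $\mathcal E$, for a fixed $r>0$.
- (vi) $\Theta\neq\emptyset$, and $0<a\le\vartheta_n,\Upsilon_n\le b<1$ for all $n$.

In [16], maximality of $H$ and further conditions on the $F_i$ serve to provide the resolvents, without which the algorithm is undefined. We assume their existence directly. By Lemma 2.3, the sets $Z=(G+H)^{-1}(0)$ and $\Theta$ are closed.

**Theorem 3.1.** *Assume (i)–(vi), and let $G$ be paramonotone. Starting from $\eta_0\in\mathcal E$, define*

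$$\begin{cases}u_n=J^H_{\nu_n}\big(\exp_{\eta_n}(-\nu_nG(\eta_n))\big),\\ \varsigma_n^i=\exp_{\eta_n}\big(\vartheta_n\log_{\eta_n}S_i(u_n)\big),\quad i=1,\dots,m,\\ w_n\in\{\varsigma^1_n,\dots,\varsigma_n^m\}\text{ with }d(w_n,\eta_n)=\max_id(\varsigma_n^i,\eta_n),\\ z_n=T_r^{F_m}\circ\cdots\circ T_r^{F_1}(w_n),\\ \eta_{n+1}=\exp_{\eta_n}(\Upsilon_n\log_{\eta_n}z_n),\end{cases} \tag{3.1}$$

*where $\{\nu_n\}$ is a bounded positive sequence with $\sum\nu_n^2=\infty$.*

- (a) *If $\nu_n\to0$, then $d(\eta_n,\Theta)\to0$.*
- (b) *If $\sum\nu_n^2\,\varepsilon(\nu_n)<\infty$, then $\{\eta_n\}$ converges to a point of $\Theta$. Such steps always exist. They can be chosen from $\mathcal E$ and $G$ alone, with $\sup_n\nu_n$ as small as desired.*
- (c) *If there is $\lambda>1$ such that $x\mapsto\exp_x(-\lambda\nu_nG(x))$ is nonexpansive for every $n$, then $\{\eta_n\}$ converges to a point of $\Theta$.*

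*Proof.* Steps 1 and 2 do not use paramonotonicity and will be needed again later.

**Step 1: the forward-backward step.** For $x\in\mathcal E$ and $\nu>0$ in a bounded range, put

$$y=\exp_x(-\nu G(x)),\qquad u=J^H_\nu(y),\qquad h=\nu^{-1}\log_uy\in H(u),\qquad s=d(x,u).$$

We write $u(x,\nu)$, $h(x,\nu)$ and $s(x,\nu)$ when needed. Note that $u=x$ exactly when $x\in Z$. By (2.5),

$$\|\nu h-\log_ux+\nu P_{u,x}G(x)\|\le Cs\nu(s+\nu). \tag{3.2}$$

In particular, $\|h+P_{u,x}G(x)\|\le Cs/\nu$. The graph of $H$ is closed, so for every bounded positive sequence $\{\mu_k\}$,

$$x_k\to x\ \text{ and }\ s(x_k,\mu_k)/\mu_k\to0\quad\Longrightarrow\quad x\in Z. \tag{3.3}$$

**Step 2: the last four lines of (3.1).** Here $u_n$ may be any point of $\mathcal E$. Put $w_n^0=w_n$, $w_n^j=T_r^{F_j}(w_n^{j-1})$ and

$$R_n^2=\max_id^2(\eta_n,S_iu_n)+\sum_{j=1}^md^2(w_n^j,w_n^{j-1}).$$

Let $p\in\Theta$. The index that defines $w_n$ maximizes $d(\eta_n,S_iu_n)$. Hence (2.2) and Lemma 2.3 give

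$$\begin{aligned}d^2(w_n,p)&\le(1-\vartheta_n)d^2(\eta_n,p)+\vartheta_nd^2(u_n,p)-\vartheta_n(1-\vartheta_n)\max_id^2(\eta_n,S_iu_n),\\ d^2(z_n,p)&\le d^2(w_n,p)-\sum_jd^2(w_n^j,w_n^{j-1}),\\ d^2(\eta_{n+1},p)&\le(1-\Upsilon_n)d^2(\eta_n,p)+\Upsilon_nd^2(z_n,p).\end{aligned}$$

With $\kappa=a^2(1-b)$, these combine to

$$d^2(\eta_{n+1},p)\le d^2(\eta_n,p)+\vartheta_n\Upsilon_n\big(d^2(u_n,p)-d^2(\eta_n,p)\big)-\kappa R_n^2. \tag{3.4}$$

If $\eta_n\to x$ and $R_n\to0$ along a subsequence, then all $S_iu_n$ and all $w_n^j$ tend to $x$. By continuity of the $S_i$ and $T_r^{F_j}$, we have along any subsequence

$$\eta_n\to x,\ \ u_n\to x,\ \ R_n\to0\quad\Longrightarrow\quad x\in\bigcap_i\operatorname{Fix}(S_i)\cap\bigcap_iEP(F_i). \tag{3.5}$$

**Step 3: a Fejér inequality with error $o(\nu^2)$.** Use the notation of Step 1 with $\nu\le1$, and let $p\in Z$. Since $-G(p)\in H(p)$, monotonicity of $H$ gives $\langle h,\log_up\rangle\le\langle G(p),\log_pu\rangle$. With $B$ as in Lemma 2.6, (3.2) then yields

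$$-\langle\log_ux,\log_up\rangle\ge\nu B-Cs\nu(s+\nu).$$

By (2.1) and Lemma 2.6,

$$d^2(u,p)\le d^2(x,p)-s^2+C\nu s\big(s+\nu+\sqrt{\omega(s)}\big).$$

Since $\omega$ is nondecreasing and bounded, $\sqrt{\omega(s)}\le\sqrt{\omega(\sqrt\nu)}+Cs/\sqrt\nu$. So the last term is at most $C\sqrt\nu\,s^2+C\nu s\sqrt{\varepsilon(\nu)}$. For small $\nu$ this is at most $\frac12s^2+C\nu^2\varepsilon(\nu)$.

Put $s_n=d(\eta_n,u_n)$. If $\nu_n\to0$, then (3.4) gives, for all large $n$ and all $p\in\Theta$,

$$d^2(\eta_{n+1},p)\le d^2(\eta_n,p)-\frac\kappa2(s_n^2+R_n^2)+C\nu_n^2\,\varepsilon(\nu_n). \tag{3.6}$$

Here $\varepsilon(\nu_n)\to0$, because $G$ is paramonotone.

**Step 4: proof of (a).** Put $D_n=d^2(\eta_n,\Theta)$ and fix $\delta>0$. There is $c_\delta>0$ such that $s_n^2+R_n^2\ge c_\delta\nu_n^2$ for all large $n$ with $D_n\ge\delta$. Otherwise some subsequence would satisfy

$$D_n\ge\delta,\qquad (s_n+R_n)/\nu_n\to0,\qquad \eta_n\to x.$$

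Then (3.3) and (3.5) would give $x\in\Theta$, which is impossible.

Apply (3.6) with $p$ a point of $\Theta$ nearest to $\eta_n$. For all large $n$ we get $D_{n+1}\le D_n+\delta$, and also

$$D_n\ge\delta\quad\Longrightarrow\quad D_{n+1}\le D_n-\tfrac14\kappa c_\delta\nu_n^2.$$

Since $\sum\nu_n^2=\infty$, we have $D_n<\delta$ for some large $n$. By induction, $D_k\le2\delta$ for all $k\ge n$. This proves (a).

**Step 5: proof of (b).** Since $\varepsilon(\nu)\ge\nu^2$, the hypothesis implies $\nu_n\to0$. By (a), the sequence $\{\eta_n\}$ has a cluster point $p\in\Theta$. The errors in (3.6) are summable, so $d(\eta_n,p)$ converges, and its limit must be $0$.

To construct admissible steps, choose $\mu_k\in(0,1]$, as small as desired, with $\varepsilon(\mu_k)\le2^{-k}$. For $k=1,2,\dots$ in turn, use the step $\mu_k$ exactly $\lceil\mu_k^{-2}\rceil$ times. The $k$-th block contributes at least $1$ to $\sum\nu_n^2$ and at most $2^{1-k}$ to $\sum\nu_n^2\varepsilon(\nu_n)$.

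**Step 6: proof of (c).** Put $\Phi_t(x)=\exp_x(-tG(x))$. By convexity of $\psi$ in (2.4), $\Phi_t$ is nonexpansive for $0\le t\le\lambda\nu_n$. Hence $d(u_n,p)\le d(\eta_n,p)$ for every $p\in\Theta$. By (3.4), $d(\eta_n,p)$ is nonincreasing, $R_n\to0$, and $d^2(\eta_n,p)-d^2(u_n,p)\to0$. It therefore suffices to find one cluster point in $\Theta$. If $\nu_n\to0$, part (a) provides it.

Otherwise, pass to a subsequence with $\nu_n\to\nu>0$, $\eta_n\to x$ and $u_n\to u$. Fix $p\in\Theta$, and put $y=\Phi_\nu(x)$ and $p'=\Phi_\nu(p)$. Then $\Phi_{\lambda\nu}$ is nonexpansive, and $u=J_\nu^H(y)$ because the graph of $H$ is closed. Moreover,

$$d(x,p)=d(u,p)\le d(y,p')\le d(x,p).$$

For the geodesics $\Phi_t(x)$ and $\Phi_t(p)$ we have $\psi(0)=\psi(\nu)\ge\psi(\lambda\nu)$. So the convex function $\psi$ is constant on $[0,\lambda\nu]$, and (2.4) at $t=\nu$ gives $\log_yx=P_{y,p'}\log_{p'}p$.

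For the geodesics from $u$ to $y$ and from $p$ to $p'$, parametrized on $[0,1]$, we have $\psi(0)=\psi(1)$. Also $\psi'(0)\ge0$, by monotonicity of $H$. Again $\psi$ is constant, so $\log_yu=P_{y,p'}\log_{p'}p$.

Hence $u=x$, which means $x\in Z$. By (3.5), $x\in\Theta$. □

By Proposition 2.5(1), paramonotonicity is automatic in part (c). This part contains [16, Theorem 3.1], including the case $\rho=0$ of (1.3). Part (b) gives a single choice of steps for a large class of fields that need not be Lipschitz.

**Corollary 3.2.** *Assume (i)–(vi). Let $G$ be of power type, for instance the locally Hölder continuous gradient of a convex function on $\Sigma$. Then the sequence (3.1) with $\nu_n=(n+1)^{-1/2}$ converges to a point of $\Theta$.*

*Proof.* Here $\varepsilon(\nu)\le C\nu^\alpha$ on $(0,1]$ for some $\alpha>0$, so Theorem 3.1(b) applies. □

We now show that paramonotonicity is necessary, on every Hadamard manifold and for each individual field.

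**Theorem 3.3.** *Assume (i) and (iii), and suppose that $G$ is not paramonotone on $\operatorname{int}\mathcal E$. Let $m=1$ and $F_1=0$. Then there are a field $H$ satisfying (ii), a nonexpansive mapping $S_1:\mathcal E\to\mathcal E$, a point $x\in\mathcal E$ and a number $\bar\nu>0$ with the following properties. The set $\Theta$ is nonempty and does not contain $x$, yet the sequence (3.1) with $\eta_0=x$ is constant whenever all $\nu_n\le\bar\nu$.*

*Proof.* Take two interior points with $\Gamma=0$ and $\Delta\ne0$. Let $\gamma:[0,\ell]\to\operatorname{int}\mathcal E$ be the unit speed geodesic joining them. Then $\langle G,\dot\gamma\rangle$ is a constant, say $-c$, and $\|G\|\ge|c|$ along $\gamma$. By Lemma 2.7, $\|G\|$ is not constant along $\gamma$. By continuity there are $p=\gamma(t_p)$ and $x=\gamma(t_x)$, with $t_p,t_x\in(0,\ell)$, such that

$$|c|<\Lambda:=\|G(p)\|<\|G(x)\|.$$

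Define

$$\phi(\xi)=\min_{0\le t\le\ell}\{ct+\Lambda d(\xi,\gamma(t))\},\qquad H=\partial_{\mathcal E}\phi.$$

The expression in braces is jointly convex in $(\xi,t)$, so $\phi$ is convex. It is also $\Lambda$-Lipschitz, and $\phi(\gamma(t))=ct$. Let $S_1(\xi)$ be the point of $[p,x]$ at distance $\min\{d(\xi,p),d(x,p)\}$ from $p$. This mapping is nonexpansive and fixes $p$.

First, we check that $p\in\Theta$. For all $\xi$ and $t$, Lemma 2.1 gives

$$\langle-G(p),\log_p\xi\rangle\le c(t-t_p)+\Lambda d(\xi,\gamma(t)).$$

Minimizing over $t$ shows that $-G(p)\in H(p)$.

Next, we examine one step from $x$. Put $y=\exp_x(-\nu G(x))$, and let $u$ minimize $\phi+d^2(\cdot,y)/(2\nu)$ over $\Sigma$. Then $h=\nu^{-1}\log_uy$ is a subgradient of $\phi$ at $u$, so $\|h\|\le\Lambda$. Thus $s=d(x,u)$ satisfies

$$\nu(\|G(x)\|-\Lambda)\le s\le\nu(\|G(x)\|+\Lambda). \tag{3.7}$$

For small $\nu$ it follows that $u\in\mathcal E$, so $u=J^H_\nu(y)$. Since $u\ne x$, we have $x\notin\Theta$.

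Let $t^*$ attain the minimum defining $\phi(u)$, and put $z=\gamma(t^*)$. From $ct^*+\Lambda d(u,z)\le ct_x+\Lambda s$ we get $(\Lambda-|c|)d(x,z)\le2\Lambda s$. So $d(x,z)=O(\nu)$, and $0<t^*<\ell$ for small $\nu$. We claim that

$$\langle P_{z,u}h,\dot\gamma(t^*)\rangle=c. \tag{3.8}$$

If $u=z$, this follows from the subgradient inequality along $\gamma$. If $u\ne z$, the function $ct+\Lambda d(\xi,\gamma(t))+d^2(\xi,y)/(2\nu)$ is smooth near its minimizer $(u,t^*)$. Its derivatives in $\xi$ and $t$ vanish there, which gives

$$P_{z,u}h=\Lambda\frac{\log_zu}{d(z,u)},\qquad c=\Lambda\frac{\langle\log_zu,\dot\gamma(t^*)\rangle}{d(z,u)}.$$

This proves (3.8).

By (2.6) and (3.8), $\langle P_{x,u}h,\dot\gamma(t_x)\rangle=c+O(\nu^2)$. By (3.2) and (3.7),

$$\log_xu=-\nu\big(G(x)+P_{x,u}h\big)+O(\nu^3).$$

Since $\langle G(x),\dot\gamma(t_x)\rangle=-c$ and $\log_xp$ is a multiple of $\dot\gamma(t_x)$, we obtain $\langle\log_xu,\log_xp\rangle=O(\nu^3)$. Now (2.1) and (3.7) give

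$$d^2(u,p)\ge d^2(x,p)+\nu^2(\|G(x)\|-\Lambda)^2-C\nu^3.$$

Hence there is $\bar\nu>0$ such that $d(u,p)>d(x,p)$, and so $S_1(u)=x$, for all $\nu\le\bar\nu$. The resolvent of $F_1=0$ is the identity on $\mathcal E$. Therefore $\eta_n=x$ implies $\eta_{n+1}=x$. □

**Corollary 3.4.** *For a continuous monotone vector field $G$ on $\Sigma$, the following are equivalent.*

1. *$G$ is paramonotone.*
2. *For all data satisfying (i)–(vi), every $\eta_0\in\mathcal E$, and all steps with $\nu_n\to0$ and $\sum\nu_n^2=\infty$, the sequence (3.1) satisfies $d(\eta_n,\Theta)\to0$.*
3. *For all data satisfying (i)–(vi), every $\eta_0\in\mathcal E$ and every $\bar\nu>0$, there are steps $\nu_n\in(0,\bar\nu]$ for which the sequence (3.1) converges to a point of $\Theta$.*

*Proof.* By Theorem 3.1, (1) implies (2) and (3). If (1) fails, Theorem 3.3 applied to a large closed ball contradicts both. □

To go beyond paramonotone fields, we change the first line of (3.1). With $u=u(x,\nu)$ and $h=h(x,\nu)$ as in Step 1, put

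$$e(x,\nu)=\log_ux-\nu\big(h+G(u)\big)\in T_u\Sigma.$$

The rule below needs no Lipschitz constant and no knowledge of the curvature.

**Theorem 3.5.** *Assume only (i)–(vi), and let $\eta_0\in\mathcal E$. At iteration $n$, put $\sigma_n=(1+\sum_{k<n}s_k^2)^{-1}$, and let $\nu_n$ be the largest $\nu\in\{1,\frac12,\frac14,\dots\}$ such that*

$$\|e(\eta_n,\nu)\|\le\sigma_n\,s(\eta_n,\nu). \tag{3.9}$$

*Put $s_n=s(\eta_n,\nu_n)$, $\bar u_n=u(\eta_n,\nu_n)$ and $e_n=e(\eta_n,\nu_n)$, and replace the first line of (3.1) by*

$$u_n=\Pi_{\mathcal E}\big(\exp_{\bar u_n}e_n\big).$$

*Then every $\nu_n$ is well defined, and $\{\eta_n\}$ converges to a point of $\Theta$.*

*Proof.* First, we show that

$$x_k\to x\notin Z\ \text{ and }\ \mu_k\to0\quad\Longrightarrow\quad\|e(x_k,\mu_k)\|/s(x_k,\mu_k)\to0. \tag{3.10}$$

By (3.3), the ratios $\mu_k/s(x_k,\mu_k)$ are bounded for large $k$. By compactness and continuity, for each $\delta>0$ there is $C_\delta$ with $\Delta(\xi,\xi')\le\delta+C_\delta d(\xi,\xi')$ on $\mathcal E$. Hence (3.2) gives

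$$\frac{\|e(x_k,\mu_k)\|}{s(x_k,\mu_k)}\le\delta\,\frac{\mu_k}{s(x_k,\mu_k)}+(C_\delta+C)\mu_k,$$

and (3.10) follows. So (3.9) holds for small $\nu$ if $\eta_n\notin Z$. If $\eta_n\in Z$, both sides of (3.9) vanish. Thus $\nu_n$ is well defined.

Next, let $p\in\Theta$. Monotonicity of $G+H$ gives $\langle h(\eta_n,\nu_n)+G(\bar u_n),\log_{\bar u_n}p\rangle\le0$. Since $\|e_n\|\le s_n\le\operatorname{diam}\mathcal E$, Taylor's formula with (2.3), followed by (2.1), yields

$$\begin{aligned}d^2(u_n,p)&\le d^2(\bar u_n,p)-2\langle e_n,\log_{\bar u_n}p\rangle+C\|e_n\|^2\\&\le d^2(\bar u_n,p)-2\langle\log_{\bar u_n}\eta_n,\log_{\bar u_n}p\rangle+C\sigma_n^2s_n^2\\&\le d^2(\eta_n,p)-(1-C\sigma_n^2)s_n^2.\end{aligned}$$

If $\sum s_n^2=\infty$, then $\sigma_n\to0$, and this inequality together with (3.4) gives $\sum s_n^2<\infty$, a contradiction. Hence $\sum s_n^2<\infty$ and $\inf_n\sigma_n>0$. Using (3.4) again, we see that $d(\eta_n,p)$ converges for every $p\in\Theta$ and that $R_n\to0$. Also $d(u_n,\eta_n)\le2s_n\to0$.

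Finally, let $\eta_n\to x$ along a subsequence, and suppose that $x\notin Z$. Since $s_n\to0$, (3.3) forces $\nu_n\to0$ along this subsequence. Then $2\nu_n$ violates (3.9) for large $n$, which contradicts (3.10) because $\inf_n\sigma_n>0$. So $x\in Z$, and $x\in\Theta$ by (3.5). As $d(\eta_n,x)$ converges, the whole sequence tends to $x$. □

## 4. Examples

In all examples $m=1$. The first is a problem with a non-Lipschitz field and infinitely many solutions.

**Example 4.1.** Let $\Sigma=\mathbb H^3$, let $\gamma$ be a unit speed geodesic line, and let $\mathcal E$ be the closed ball of radius $2$ about $o=\gamma(0)$. Put

$$G=\operatorname{grad}\Big(\tfrac23\max\{d(\cdot,o)-1,0\}^{3/2}\Big),\qquad H=V+N_{\mathcal E},$$

where $V$ is the Killing field of the rotations about $\gamma$. Killing fields are monotone. A variational inequality for a continuous field on a compact convex subset of $\Sigma$ has a solution [15]. Applied to $\xi\mapsto\nu V(\xi)-\log_\xi y$, this shows that $J_\nu^H(y)$ exists.

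Let $S_1$ be the projection onto $\gamma([0,2])$, and let $F_1(\eta,\varsigma)=d^2(\varsigma,\gamma)-d^2(\eta,\gamma)$. The resolvent of $F_1$ is that of $\partial_{\mathcal E}d^2(\cdot,\gamma)$.

The field $V$ is tangent to the spheres about $o$, while $G$ and $N_{\mathcal E}$ point radially outward. Hence $Z=\gamma([-1,1])$ and $\Theta=\gamma([0,1])$. The field $G$ is Hölder continuous but not Lipschitz, so (1.3) fails for every $\nu$ and $\rho$. By Corollary 3.2, the sequence (3.1) with $\nu_n=(n+1)^{-1/2}$ converges to a point of $\Theta$.

In the remaining examples $F_1=0$, and we write $t_n=\vartheta_n\Upsilon_n$.

**Example 4.2.** Neither condition on the steps in Theorem 3.1(a) can be omitted.

For the condition $\sum\nu_n^2=\infty$, the classical rotation example suffices. Let $\mathcal E$ be the closed unit disc in $\mathbb C$, and take $G=0$, $H(\xi)=i\xi+N_{\mathcal E}(\xi)$ and $S_1=I$. Then $\Theta=\{0\}$ and

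$$\eta_{n+1}=\frac{1+i(1-t_n)\nu_n}{1+i\nu_n}\,\eta_n.$$

Thus $|\eta_{n+1}|^2\ge|\eta_n|^2/(1+\nu_n^2)$. If $\eta_0\ne0$ and $\sum\nu_n^2<\infty$, the iterates stay away from $\Theta$.

For the condition $\nu_n\to0$, take $\mathcal E=[-1,1]$, $G(\xi)=\operatorname{sgn}(\xi)\sqrt{|\xi|}$, $H=N_{\mathcal E}$ and $S_1(\xi)=-\xi$. Again $\Theta=\{0\}$. For each constant step $\nu\le1$, the sequence starting at $\nu^2/4$ is constant.

**Example 4.3.** The conclusion of Theorem 3.1(a) cannot be strengthened to convergence of the iterates, whichever sequence of steps is fixed in advance. Thus the steps in part (b) must depend on $G$.

Fix any $\vartheta_n,\Upsilon_n$ as in (vi), and any positive $\nu_n\to0$ with $\sum\nu_n^2=\infty$. Choose a continuous, odd, strictly increasing function $g:\mathbb R\to\mathbb R$ such that

$$g(1)\sup_n\nu_n\le1,\qquad\sum_n\nu_n^2\,g\big((1-b)^n\big)^2=\infty.$$

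For instance, let $g((1-b)^n)$ be a fixed small multiple of $(\sum_{k\le n}\nu_k^2)^{-1/2}$, and interpolate. On $\mathcal E=[-1,1]^2$, put $H=N_{\mathcal E}$ and

$$G(x,y)=(0,g(y)),\qquad S_1(x,y)=\Big(x+\frac{y^2}{50}\big(\chi(|y|)-x\big),\ \frac{|y|}2\Big).$$

The function $\chi:[0,1]\to[-1,1]$ will be chosen below. It will be locally Lipschitz on $(0,1]$, with $|y\chi'(y)|\le1$.

The field $G$ is the gradient of a $C^1$ convex function, and $\Theta=[-1,1]\times\{0\}$. The mapping $S_1:\mathcal E\to\mathcal E$ is Lipschitz. Almost everywhere its derivative is $(v,w)\mapsto((1-\theta)v+\beta w,\pm w/2)$, where $\theta=y^2/50$ and $|\beta|\le|y|/10$. Since

$$((1-\theta)v+\beta w)^2\le(1-\theta)v^2+\beta^2w^2/\theta\le v^2+w^2/2,$$

the mapping $S_1$ is nonexpansive.

Start at $\eta_0=(0,1)$. Write $\eta_n=(x_n,y_n)$ and $\zeta_n=y_n-\nu_ng(y_n)$. Then $u_n=(x_n,\zeta_n)$ and

$$y_{n+1}=(1-t_n)y_n+\frac{t_n|\zeta_n|}2,\qquad x_{n+1}=x_n+\frac{t_n\zeta_n^2}{50}\big(\chi(|\zeta_n|)-x_n\big).$$

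The numbers $y_n$ and $\zeta_n$ do not depend on $\chi$, and they tend to $0$ by Theorem 3.1(a).

We claim that $\sum\zeta_n^2=\infty$. Otherwise, the inequality $y_{n+1}\le(1-a^2)y_n+|\zeta_n|$ would make $\{y_n\}$ square summable. Then $\nu_ng(y_n)=y_n-\zeta_n$ would be square summable too. This contradicts the choice of $g$, because $y_n\ge(1-b)^n$.

We can therefore choose finite intervals of indices $I_1<I_2<\cdots$ such that

$$\prod_{n\in I_k}\Big(1-\frac{t_n\zeta_n^2}{50}\Big)\le\frac14,\qquad\max_{n\in I_{k+1}}|\zeta_n|\le e^{-2}\min\{|\zeta_n|:n\in I_k,\ \zeta_n\ne0\}.$$

Let $\chi=(-1)^k$ on the smallest interval containing the nonzero $|\zeta_n|$ with $n\in I_k$. Between these intervals, interpolate linearly in $\ln y$. Above the first one keep $\chi$ constant, and put $\chi(0)=0$. Then $|y\chi'(y)|\le1$.

After the block $I_k$ we have $|x_n-(-1)^k|\le\frac12$. Hence $\{\eta_n\}$ does not converge, although $d(\eta_n,\Theta)\to0$.
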